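# Piecewise Linear Nonsymmetric Interior Penalty Methods for Planar State-Constrained Optimal Control: The Worst-Case Order of the Control Error Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study interior penalty methods, with symmetry parameter $\theta$ and penalty parameter $\sigma$, for an elliptic optimal control problem with pointwise state constraints. For uniformly coercive piecewise linear methods on quasi-uniform meshes of convex polygons and polyhedra, the $L_2$ error of the control is $O(\varepsilon^{2/3}+h|\ln h|^{1/2})$, where $\varepsilon=(1-\theta)h/\sigma$. On a square and for $\sigma\ge6$, we prove a matching lower bound whenever the first term dominates. It holds on small perturbations of the criss-cross mesh, even for smooth data and a smooth solution. Thus the almost first order convergence of the symmetric method does not extend to the nonsymmetric and incomplete methods. It is restored by a penalty $\sigma\sim h^{-1/2}$, but by no smaller power, or by elements of degree at least two.

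**Keywords:** Elliptic Optimal Control, Pointwise State Constraints, Nonsymmetric Interior Penalty Methods, Lower Bounds

**MSC 2010:** 49M25, 65K15, 65N15, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded Lipschitz polygon or polyhedron, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$. Given $y_d\in L_2(\Omega)$ and $\beta>0$, we minimize $\frac12[\|y-y_d\|^2+\beta\|u\|^2]$ over the pairs $(y,u)\in H^1_0(\Omega)\times L_2(\Omega)$ with $-\Delta y=u$ and $y\le\psi$. The bound $\psi$ lies in $W^{3,p_0}(\Omega)$ for some $p_0>d$ and is positive on $\partial\Omega$.

With $\mathring E=\{z\in H^1_0(\Omega):\Delta z\in L_2(\Omega)\}$, the optimal state and control are

$$\bar y=\operatorname*{argmin}_{y\in\mathring E,\ y\le\psi}\frac12\big[\|y-y_d\|^2+\beta\|\Delta y\|^2\big],\qquad \bar u=-\Delta\bar y. \tag{1.1}$$

Brenner, Gedicke and Sung [5] discretized (1.1) for $d=2$ by replacing $\Delta$ with the discrete Laplacian of the symmetric interior penalty (SIP) method. They proved

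$$\|\bar u-\bar u_h\|\le C\big(h|\ln h|^{1/2}+h^\tau\big), \tag{1.2}$$

where $\tau\in(\frac12,1]$, and $\tau=1$ for convex domains or graded meshes. Their proof rests on the interior maximum norm estimate of [7]. In [5, Section 7] they expect that this estimate, and with it their analysis, can be carried over to the other discontinuous Galerkin methods of [1]. They also leave the case $d=3$ open.

We determine how far (1.2) extends within the interior penalty family. This family contains the SIP method ($\theta=1$), the incomplete method of [11] ($\theta=0$), and the nonsymmetric method of [20] ($\theta=-1$), which is one of the methods in [1]. Put

$$\varepsilon=(1-\theta)h/\sigma. \tag{1.3}$$

For uniformly coercive piecewise linear methods on the meshes of Section 2.2, and for $d=2,3$, we prove

$$\|\bar u-\bar u_h\|\le C\big(\varepsilon^{2/3}+h|\ln h|^{1/2}+h^\tau\big). \tag{1.4}$$

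For degree two or higher, the first two terms can be dropped (Theorem 5.2).

Our main result is that $\varepsilon^{2/3}$ is attained (Theorem 6.4). Let $\Omega$ be a square and $\sigma\ge6$. Suppose that the constraint is strictly active on a disc at whose center $\bar u\neq0$, as in the square example of [5]. If $\varepsilon^{2/3}$ dominates in (1.4), then there are arbitrarily small perturbations of the criss-cross mesh on which $\|\bar u-\bar u_h\|\ge c\,\varepsilon^{2/3}$. For fixed $\theta\ne1$ and $\sigma$, the order on these meshes is exactly $2/3$. The same method on the same meshes has order at least one if the constraint is inactive.

The reason is that, for $\theta\neq1$, the local mean of the jumps acts as a source in the equation for the Ritz error. A mesh pattern that alternates on a length scale $\ell$ produces a Ritz error with wavelength $\ell$ and amplitude $\varepsilon\ell$, so the discrete state meets a corrugated obstacle. Following the corrugation raises the cost by $(\varepsilon/\ell)^2$, and staying below it raises the cost by $\varepsilon\ell$. The two amounts agree when $\ell=\varepsilon^{1/3}$.

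Almost first order estimates for conforming $\mathbb P_1$ methods are given in [8, 9, 12], and (1.2) is extended to more general state equations in [18]. Two earlier studies of nonsymmetric methods are closest to ours. Guzmán and Rivière [15] showed numerically that the $L_2$ error of the piecewise linear nonsymmetric method for a boundary value problem can be of only first order on special meshes. Leykekhman [17] examined the effect of adjoint inconsistency on optimal control problems without state constraints. We know of no earlier analysis of the nonsymmetric methods for (1.1). The argument of [5] takes the square root of the maximum norm of the Ritz error, so it would give at best the order $1/2$ here.

Section 2 describes the two problems, and Section 3 develops the tools. An abstract estimate that serves both bounds is proved in Section 4. The upper bounds follow in Section 5 and the lower bound in Section 6. Section 7 lists what remains open, and Appendix A solves a periodic cell problem.

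The parameters $\theta$ and $\sigma$ may depend on $h$, which is always taken sufficiently small. The positive constants $c$ and $C$, and the threshold for $h$, may depend on the data, the degree, the mesh regularity, fixed subdomains, and the numbers $\sigma_0,c_0,c_1$ in (2.4) and (6.2). They do not otherwise depend on $h$, $\theta$ or $\sigma$.

## 2 The Continuous and Discrete Problems

### 2.1 The Continuous Problem

The space $\mathring E$, normed by $\|\Delta\cdot\|$, embeds in $H^{1+\alpha}(\Omega)$ for some $\alpha\in(\frac12,1]$, and $\alpha=1$ if $\Omega$ is convex (cf. [10]). The active set $\mathscr A=\{\bar y=\psi\}$ is therefore a compact subset of $\Omega$.

We use the following known facts (cf. [5, Section 2.1] and [4, 8, 14]). A function $\bar y\in\mathring E$ with $\bar y\le\psi$ solves (1.1) if and only if

$$(\bar y-y_d,z)+\beta(\Delta\bar y,\Delta z)=\int_\Omega z\,d\mu\quad\text{for all }z\in\mathring E, \tag{2.1}$$

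where $\mu$ is a finite nonpositive measure supported in $\mathscr A$. Furthermore,

$$\bar u\in H^1_0(\Omega),\qquad \bar y\in H^3_{\rm loc}(\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega), \tag{2.2}$$

$$\Big|\int_\Omega z\,d\mu\Big|\le C|z|_{H^1(\Omega)}\quad\text{for all }z\in H^1_0(\Omega)\cap C(\bar\Omega). \tag{2.3}$$

### 2.2 The Discrete Problem

Let $\mathcal T_h$ be a shape regular triangulation of $\Omega$ by open simplices of diameter at most $h$. We allow two cases:

- $\mathcal T_h$ is quasi-uniform, and $\tau=\alpha$.
- $d=2$, $\mathcal T_h$ is graded at the reentrant corners as in [5, Section 3.2], and $\tau=1$.

In both cases, the elements near a fixed compact subset of $\Omega$ have diameters comparable to $h$.

Let $Y_h$ consist of the discontinuous piecewise polynomials of degree at most $k\ge1$, and let $V_h=Y_h\cap H^1_0(\Omega)$. A face (an edge if $d=2$) is denoted by $e$ and its diameter by $|e|$. On an interior face, $[\![z]\!]=z_+n_++z_-n_-$ and $\{\!\{\nabla z\}\!\}=\frac12(\nabla z_++\nabla z_-)$. On a boundary face these symbols mean $zn$ and $\nabla z$. With the piecewise gradient $\nabla_h$, set

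$$b_h(y,z)=\sum_e\int_e\{\!\{\nabla y\}\!\}\cdot[\![z]\!]\,ds,\qquad j_h(y,z)=\sum_e\frac1{|e|}\int_e[\![y]\!]\cdot[\![z]\!]\,ds,$$

$$a_h(y,z)=(\nabla_hy,\nabla_hz)-b_h(y,z)-\theta\,b_h(z,y)+\sigma j_h(y,z),$$

and $|z|_h^2=\|\nabla_hz\|^2+j_h(z,z)$. We assume that, for fixed positive $\sigma_0$ and $c_0$,

$$|\theta|\le1,\qquad\sigma\ge\sigma_0,\qquad a_h(v,v)\ge c_0|v|_h^2\quad\text{for all }v\in Y_h. \tag{2.4}$$

Define $\Delta_h:\mathring E+Y_h\to Y_h$ by $(\Delta_h\zeta,w)=-a_h(\zeta,w)$ for all $w\in Y_h$. The method is consistent for every $\theta$ (cf. [19]). This means that $\Delta_h\zeta=Q_h\Delta\zeta$ for $\zeta\in\mathring E$, where $Q_h$ is the $L_2$ projection onto $Y_h$.

Let $K_h$ be the set of $y\in Y_h$ such that $y|_T\le\psi$ at the vertices of every $T\in\mathcal T_h$. The discrete state and control are

$$\bar y_h=\operatorname*{argmin}_{y\in K_h}\frac12\big[\|y-y_d\|^2+\beta\|\Delta_hy\|^2\big],\qquad\bar u_h=-\Delta_h\bar y_h.$$

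For $\theta=1$ this is the method of [5] with zero boundary data. The minimizer satisfies

$$(\bar y_h-y_d,y_h-\bar y_h)+\beta\big(\Delta_h\bar y_h,\Delta_h(y_h-\bar y_h)\big)\ge0\quad\text{for all }y_h\in K_h. \tag{2.5}$$

## 3 Technical Tools

### 3.1 Norms, Interpolation and Averaging

For an open set $D$, let

$$|\!|\!|z|\!|\!|_D^2=\sum_{T\cap D\neq\emptyset}\Big(|z|_{H^1(T)}^2+\sigma^2\sum_{e\subset\partial T}|e|^{-1}\|[\![z]\!]\|_{L_2(e)}^2\Big),$$

and omit the subscript if $D=\Omega$. The jumps carry the weight $\sigma^2$, not $\sigma$, and $|z|_h\le C|\!|\!|z|\!|\!|$.

If $\rho$ has no jumps, the penalty term drops out of $a_h(\rho,\cdot)$, and

$$|a_h(\rho,w)|\le\|\rho\|_*|w|_h,\qquad\text{where }\ \|\rho\|_*^2=\|\nabla\rho\|^2+\sum_e|e|\,\|\{\!\{\nabla\rho\}\!\}\|^2_{L_2(e)}. \tag{3.1}$$

Let $\Pi_h$ and $I_h$ be the elementwise Lagrange interpolation operators of degrees $k$ and $1$. The standard estimates (cf. [5, Section 3.3]) give

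$$\|\zeta-\Pi_h\zeta\|_*+\|\zeta-I_h\zeta\|_*\le Ch^\tau\|\Delta\zeta\|\quad\text{for all }\zeta\in\mathring E. \tag{3.2}$$

If also $\zeta\in H^2(\Omega)$, the right-hand side may be replaced by $Ch|\zeta|_{H^2(\Omega)}$.

Let $\omega_T$ be the patch formed by $T$ and its face neighbors. For $T$ near a fixed compact subset of $\Omega$, the local form of (3.1) and an inverse estimate yield

$$\|\Delta_h(\zeta-\Pi_h\zeta)\|_{L_2(T)}\le Ch^{m-2}|\zeta|_{H^m(\omega_T)}\qquad(2\le m\le k+1). \tag{3.3}$$

The operator $\mathfrak C_h:Y_h\to V_h$ that averages the values at each interior node satisfies (cf. [3, 16])

$$h_T^{-2}\|v-\mathfrak C_hv\|^2_{L_2(T)}+|v-\mathfrak C_hv|^2_{H^1(T)}\le C\sum_{\bar e\cap\bar T\ne\emptyset}|e|^{-1}\|[\![v]\!]\|^2_{L_2(e)}, \tag{3.4}$$

where $h_T=\operatorname{diam}T$. Hence $P_h=I_h\mathfrak C_h$ satisfies $|P_hv|_{H^1(\Omega)}\le C|v|_h$. We also have

$$\|v\|\le C|v|_h\ \text{ on }H^1_0(\Omega)+Y_h,\qquad\|v\|_{L_\infty(\Omega)}\le Ch^{-1/2}|v|_h\ \text{ on }Y_h. \tag{3.5}$$

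On quasi-uniform meshes, the second bound follows from (3.4), the embedding $H^1\subset L_6$ and inverse estimates. On graded meshes it is weaker than [5, (3.9)].

### 3.2 The Operators $R_h$ and $E_h$

**Lemma 3.1.** *If $v\in Y_h$ and $|a_h(v,w)|\le\Lambda|w|_h$ for all $w\in Y_h$, then $|\!|\!|v|\!|\!|\le C\Lambda$.*

*Proof.* By (2.4), $|v|_h\le C\Lambda$. The function $w=v-\mathfrak C_hv$ has the same jumps as $v$, and $|w|_h\le Cj_h(v,v)^{1/2}$ by (3.4). Since $a_h-\sigma j_h$ is bounded on $Y_h$ with respect to $|\cdot|_h$,

$$\sigma j_h(v,v)\le a_h(v,w)+C|v|_h|w|_h\le C\Lambda\,j_h(v,v)^{1/2}.\qquad\square$$

Define $R_h:\mathring E\to Y_h$ by $\Delta_hR_h\zeta=\Delta_h\zeta$. By (3.1), (3.2) and Lemma 3.1,

$$|\!|\!|R_h\zeta-\Pi_h\zeta|\!|\!|+|\!|\!|R_h\zeta-\zeta|\!|\!|\le Ch^\tau\|\Delta\zeta\|. \tag{3.6}$$

Lemma 3.1 and (3.5) also give $|\!|\!|v|\!|\!|\le C\|\Delta_hv\|$ on $Y_h$. Consequently,

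$$\|\bar y-v\|+|\!|\!|\bar y-v|\!|\!|\le C\big(\|\Delta_h(\bar y-v)\|+h^\tau\big)\quad\text{for all }v\in Y_h. \tag{3.7}$$

Define $E_h:Y_h\to\mathring E$ by $\Delta E_hw=\Delta_hw$, so that $R_hE_hw=w$. Writing $E_hw-P_hw=(E_hw-I_hE_hw)+P_h(I_hE_hw-w)$, we obtain from (3.2) and (3.6)

$$\|E_hw-w\|+\|E_hw-P_hw\|_{H^1(\Omega)}\le Ch^\tau\|\Delta_hw\|. \tag{3.8}$$

### 3.3 A Commutator Estimate

From now on $G\Subset\Omega$ is a fixed open set. Each Lagrange basis function $\varphi$ of $Y_h$ lives on one element $T$ and has a node $x_\varphi\in\bar T$. For $T$ near $G$, scaling gives

$$\|f\|_{L_2(T)}\le Ch^{-d/2}\max_{\varphi\text{ on }T}|(f,\varphi)|\quad\text{for all }f\in Y_h. \tag{3.9}$$

Moreover, $a_h(v,\varphi)$ depends only on $v|_{\omega_T}$, and it vanishes if $v$ is affine on $\omega_T$.

**Lemma 3.2.** *Let $r\ge h$, and let $\chi\in C_c^\infty(G)$ satisfy $|D^i\chi|\le Cr^{-i}$ for $i\le2$. For $z\in Y_h$ and a basis function $\varphi$ on $T$,*

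$$|a_h(\Pi_h(\chi z),\varphi)-\chi(x_\varphi)a_h(z,\varphi)|\le Ch^{d/2}\big(r^{-1}|\!|\!|z|\!|\!|_{\omega_T}+r^{-2}\|z\|_{L_2(T)}\big).$$

*The left-hand side is zero if $\chi$ is constant on $\omega_T$.*

*Proof.* The last statement is clear, so let $T$ be near $G$. Let $z_0=z|_T(x_\varphi)$, and let $p$ be the affine Taylor polynomial of $\chi$ at $x_\varphi$. The left-hand side equals $|a_h(v_1+v_2,\varphi)|$, where

$$v_1=\Pi_h\big((\chi-\chi(x_\varphi))(z-z_0)\big),\qquad v_2=z_0\Pi_h(\chi-p).$$

For $v\in Y_h$, put $M(v)=\|v\|_{L_\infty(\omega_T)}+\sigma\|[\![v]\!]\|_{L_\infty(\partial T)}$. By scaling, $|a_h(v,\varphi)|\le Ch^{d-2}M(v)$.

At the nodes of a face, $[\![v_1]\!]=(\chi-\chi(x_\varphi))[\![z]\!]$. Hence

$$M(v_1)\le C(h/r)M(z-z_0)\le C(h/r)h^{1-d/2}|\!|\!|z|\!|\!|_{\omega_T}.$$

The function $v_2$ is continuous, so $M(v_2)\le C(h/r)^2|z_0|\le C(h/r)^2h^{-d/2}\|z\|_{L_2(T)}$. $\square$

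### 3.4 An Interior Estimate

The next lemma takes the place of the maximum norm estimate of [7]. Its proof is a Campanato iteration, a technique applied to conforming elements in [13]. It does not use adjoint consistency. All balls $B_r$ in the lemma have the same center.

**Lemma 3.3.** *Let $k=1$, $h\le R\le1$ and $B_{3R}\subset G$. Suppose that $y\in W^{2,\infty}(B_{3R})$ and $y_h\in Y_h$ satisfy $a_h(y-y_h,w)=0$ for all $w\in Y_h$ supported in $B_R$. Put*

$$z=y_h-I_hy,\qquad N(r)=r^{-d/2}\min_{p\in\mathbb P_1}|\!|\!|z-p|\!|\!|_{B_r},\qquad F=h|y|_{W^{2,\infty}(B_{3R})}.$$

*Then*

$$N(r)\le C\big[(r/R)^{1/2}N(R)+F\big]\quad\text{for }h\le r\le R.$$

*Proof.* Let $0<t\le1/48$ and $h/t\le r\le R$. We estimate $N(tr)$ in terms of $N(r)$.

*Localization.* Let $p$ attain the minimum in $N(r)$. By (3.4) and the Poincaré inequality, we can adjust its constant term so that

$$\|z-p\|_{L_2(B_{3r/4})}\le Cr^{1+d/2}N(r).$$

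Take $\chi\in C_c^\infty(B_{r/2})$ as in Lemma 3.2 with $\chi=1$ on $B_{r/4}$. Put $v=I_h(\chi(z-p))$ and $\rho=y-I_hy$, and define $f\in Y_h$ by

$$(f,w)=a_h(v-\chi\rho,w)\quad\text{for all }w\in Y_h.$$

The hypothesis gives $\chi(x_\varphi)a_h(z-p,\varphi)=\chi(x_\varphi)a_h(\rho,\varphi)$ for every basis function. Therefore

$$(f,\varphi)=\big[a_h(v,\varphi)-\chi(x_\varphi)a_h(z-p,\varphi)\big]-a_h\big((\chi-\chi(x_\varphi))\rho,\varphi\big).$$

In particular, $f$ vanishes outside $B_r\setminus B_{r/8}$. The function $\rho$ is continuous and $|\rho|+h|\nabla\rho|\le ChF$, so the last term is $O(h^dF/r)$. Lemma 3.2 and (3.9) now give

$$\|f\|\le Cr^{d/2-1}\big(N(r)+F\big). \tag{3.10}$$

*Harmonic approximation.* Let $U\in\mathring E$ solve $-\Delta U=f$. By the Sobolev and Hölder inequalities,

$$\|U\|_{H^1(\Omega)}\le C\|f\|_{L_{6/5}(\Omega)}\le Cr^{1/2}\|f\|.$$

Fix $\chi_0\in C_c^\infty(\Omega)$ with $\chi_0=1$ on $G$. Then $|\chi_0U|_{H^2(\Omega)}\le C\|f\|$ and $\|\Delta((1-\chi_0)U)\|\le Cr^{1/2}\|f\|$. Interpolating the two parts separately, we find

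$$\|U-I_hU\|_*\le C(h+h^\tau r^{1/2})\|f\|\le C(hr)^{1/2}\|f\|.$$

By consistency, $a_h(v-I_hU,w)=a_h(\chi\rho+U-I_hU,w)$ for all $w\in Y_h$. Thus (3.1) and Lemma 3.1 imply

$$|\!|\!|v-U|\!|\!|\le C\big(r^{d/2}F+(hr)^{1/2}\|f\|\big). \tag{3.11}$$

Since $U$ is harmonic in $B_{r/8}$, we have $|D^2U|\le Cr^{-d/2}\|f\|$ on $B_{r/16}$. Its affine Taylor polynomial $p'$ at the center therefore satisfies

$$|\!|\!|U-p'|\!|\!|_{B_{tr}}\le C\,t^{1+d/2}\,r\,\|f\|. \tag{3.12}$$

*Iteration.* We have $v=z-p$ on all elements that enter $N(tr)$. By (3.10)–(3.12), with $C$ independent of $t$,

$$N(tr)\le C\big(t+t^{-d/2}(h/r)^{1/2}\big)\big(N(r)+F\big)+Ct^{-d/2}F.$$

Fix $t$ small and then $M_0$ large, so that $N(tr)\le t^{1/2}N(r)+CF$ for $M_0h\le r\le R$. We iterate this inequality, starting from $r=R$. The intermediate radii, and those between $h$ and $M_0h$, are covered by the bound $N(r')\le(r/r')^{d/2}N(r)$ for $r'\le r$. $\square$

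### 3.5 Estimates for the Ritz Error

Let $\xi=R_h\bar y-\bar y$. In this subsection $k=1$. We apply Lemma 3.3 to $\bar y$ and $R_h\bar y$, on a set slightly larger than $G$ and with a fixed radius $R_0$. By (2.2) and (3.6),

$$r^{-d/2}\min_{p\in\mathbb P_1}|\!|\!|R_h\bar y-I_h\bar y-p|\!|\!|_{B_r(x)}\le C(r^{1/2}h^\tau+h)\quad\text{for }x\in G,\ h\le r\le R_0. \tag{3.13}$$

For $r=2h$ the right-hand side is $O(h)$, because $\tau>\frac12$. Scaling and (2.2) then give, for $x\in G$ and on the faces that meet $G$,

$$\min_{p\in\mathbb P_1}\|\xi-p\|_{L_\infty(B_{2h}(x))}\le Ch^2,\qquad\sigma|[\![\xi]\!]|\le Ch^2,\qquad|\nabla\xi_+-\nabla\xi_-|\le Ch. \tag{3.14}$$

Since $G$ is arbitrary, these bounds also hold on a neighborhood of $\bar G$.

**Lemma 3.4.** *If $\Phi\in C_c^\infty(G)$ is supported in a ball of radius $r\ge h$, then*

$$|(\xi,\Delta\Phi)-(1-\theta)b_h(\Phi,\xi)|\le Cr^dh^2|\Phi|_{W^{2,\infty}(\Omega)}, \tag{3.15}$$

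$$|(1-\theta)b_h(\Phi,\xi)|\le Cr^d\varepsilon\,|\Phi|_{W^{1,\infty}(\Omega)}. \tag{3.16}$$

*Proof.* Let $\rho=\Phi-I_h\Phi$. Integration by parts and Galerkin orthogonality give

$$(\xi,\Delta\Phi)=b_h(\Phi,\xi)-(\nabla_h\xi,\nabla\Phi)=(1-\theta)b_h(\Phi,\xi)-a_h(\xi,\rho).$$

Since $\rho$ is continuous and $\Delta\xi=-\Delta\bar y$ on each element,

$$a_h(\xi,\rho)=(\Delta\bar y,\rho)+\sum_e\int_e(\nabla\xi_+-\nabla\xi_-)\cdot n_+\,\rho\,ds-\theta\,b_h(\rho,\xi).$$

The faces involved have total measure $O(r^d/h)$, and $|\rho|+h|\nabla\rho|\le Ch^2|\Phi|_{W^{2,\infty}(\Omega)}$. Both estimates now follow from (2.2) and (3.14). $\square$

Let $\kappa\in C_c^\infty(B_1(0))$ be radial and nonnegative with integral one. Put $\kappa_r=r^{-d}\kappa(\cdot/r)$ and $\xi_r=\xi*\kappa_r$.

**Lemma 3.5.** *There is $L_0>0$ such that, for $h^{1/2}\le L\le L_0$,*

$$\|\xi-\xi_L\|_{L_\infty(G)}\le C(h^2|\ln h|+\varepsilon L),\qquad\|\Delta\xi_L\|_{L_2(G)}+\|\xi_L\|_{H^1(G)}\le C(\varepsilon/L+h^\tau).$$

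*Proof.* We use Lemma 3.4 on a slightly larger set. The function $\kappa_2-\kappa_1$ is radial and has mean zero. By Newton's theorem it equals $\Delta\Psi$ for some $\Psi\in C_c^\infty(B_2(0))$. Taking $\Phi=r^{2-d}\Psi((\cdot-x)/r)$, we obtain

$$|\xi_{2r}(x)-\xi_r(x)|\le C(h^2+\varepsilon r)\quad\text{for }x\in G,\ h\le r\le L_0.$$

Choose $n$ so that $r_0=2^{-n}L\in[h,2h)$. Mollification reproduces affine functions, so $|\xi-\xi_{r_0}|\le Ch^2$ by (3.14). Summing over the dyadic radii proves the first estimate.

The choice $\Phi=\kappa_L(\cdot-x)$ gives $|\Delta\xi_L|\le C(h^2L^{-2}+\varepsilon L^{-1})$, and $h^2L^{-2}\le h$. Finally, by (3.4) and (3.6), $\xi$ is the sum of $\mathfrak C_hR_h\bar y-\bar y$, which is $O(h^\tau)$ in $H^1(\Omega)$, and a function that is $O(h^{1+\tau})$ in $L_2(\Omega)$. Hence $\|\xi_L\|_{H^1(G)}\le Ch^\tau$. $\square$

## 4 An Abstract Error Estimate

We adapt the argument of [6] and [5, Theorem 4.2]. There, a term with a favorable sign is discarded. We keep it, because the lower bound depends on it. Put

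$$X=\|\Delta_h(\bar y-\bar y_h)\|,\qquad\Gamma=\int_\Omega(I_h\psi-P_h\bar y_h)\,d|\mu|.$$

The integrand is nonnegative on $\mathscr A$, since $\bar y_h\in K_h$. As $X=\|Q_h\bar u-\bar u_h\|$, it follows from (2.2) that

$$X\le\|\bar u-\bar u_h\|\le X+Ch. \tag{4.1}$$

**Theorem 4.1.** *Let $k\ge1$, $y_h\in K_h$ and $X^*=\|\Delta_h(\bar y-y_h)\|$. Then*

$$\beta X^2+\Gamma\le C\big[(X+h^\tau)(X^*+h^\tau)+\|I_h\bar y-P_hy_h\|_{L_\infty(\mathscr A)}\big].$$

*Proof.* Let $w=y_h-\bar y_h$. Combining (2.5) with (2.1) for $z=E_hw$, we obtain

$$\begin{aligned}0\le{}&(\bar y_h-\bar y,w)+\beta\big(\Delta_h(\bar y_h-\bar y),\Delta_hw\big)\\&+(\bar y-y_d,w-E_hw)+\int_\Omega(E_hw-P_hw)\,d\mu+\int_\Omega P_hw\,d\mu.\end{aligned}$$

Write $w=(y_h-\bar y)-(\bar y_h-\bar y)$. By (3.7), the first two terms add up to at most $-\beta X^2+C(X+h^\tau)(X^*+h^\tau)$. By (2.3) and (3.8), the next two are at most $Ch^\tau(X+X^*)$.

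For the last term we use

$$P_hw=(P_hy_h-I_h\bar y)+I_h(\bar y-\psi)+(I_h\psi-P_h\bar y_h).$$

On $\mathscr A$ we have $\bar y=\psi$, and hence $|I_h(\bar y-\psi)|\le Ch^2$ by (2.2). Therefore

$$\int_\Omega P_hw\,d\mu\le C\|I_h\bar y-P_hy_h\|_{L_\infty(\mathscr A)}+Ch^2-\Gamma.\qquad\square$$

## 5 Concrete Error Estimates

In [5, Lemma 5.1], $R_h\bar y$ is made feasible by lowering it by the local maximum of $|\xi|$. We first subtract the smooth part $\xi_L$, and then lower the result only by the maximum of the remainder.

**Lemma 5.1.** *If $k=1$ and $h^{1/2}\le L\le L_0$, there is $y_h^*\in K_h$ with*

$$\|\Delta_h(\bar y-y_h^*)\|\le C(\varepsilon/L+h^\tau),\qquad\|I_h\bar y-P_hy_h^*\|_{L_\infty(\mathscr A)}\le C(h^2|\ln h|+\varepsilon L).$$

*If $k\ge2$, there is $y_h^*\in K_h$ with $\|\Delta_h(\bar y-y_h^*)\|\le Ch^\tau$ and $P_hy_h^*=I_h\bar y$ on $\mathscr A$.*

*Proof.* Fix open sets $\mathscr A\subset G_0\Subset G\Subset\Omega$, and $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$ and $\chi=1$ on $G_0$. By (3.5) and (3.6), the vertex values of $\xi$ are $O(h^{\tau-1/2})$. On the other hand, $\psi-\bar y$ has a positive lower bound on $\bar\Omega\setminus G_0$. A function $y_h^*\in Y_h$ therefore belongs to $K_h$ if

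$$y_h^*-\bar y\le(1-\chi)\xi\quad\text{at the vertices of every element.} \tag{5.1}$$

For $k=1$, let $\eta=\|\xi-\xi_L\|_{L_\infty(G)}$ and

$$y_h^*=R_h\bar y-I_h\zeta,\qquad\zeta=\chi(\xi_L+\eta).$$

At the vertices, $y_h^*-\bar y=(1-\chi)\xi+\chi(\xi-\xi_L-\eta)$. This gives (5.1), and also $|I_h\bar y-P_hy_h^*|\le2\eta$ on $\mathscr A$. Since $\zeta$ has compact support, (3.3) and Lemma 3.5 yield

$$\|\Delta_h(\bar y-y_h^*)\|=\|\Delta_hI_h\zeta\|\le C|\zeta|_{H^2(\Omega)}\le C\|\Delta\zeta\|\le C(\varepsilon/L+h^\tau+\eta).$$

The claims follow from $\eta\le C(h^2|\ln h|+\varepsilon L)\le Ch$.

For $k\ge2$, let $z=R_h\bar y-\Pi_h\bar y$ and $y_h^*=R_h\bar y-\Pi_h(\chi z)$. Then (5.1) holds with equality. By (3.9) and Lemma 3.2 with $r=1$,

$$\|\Delta_h\Pi_h(\chi z)\|\le C\big(\|\Delta_h(\bar y-\Pi_h\bar y)\|_{L_2(G)}+|\!|\!|z|\!|\!|\big).$$

The right-hand side is $O(h^\tau)$ by (2.2), (3.3) with $m=3$, and (3.6). $\square$

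For $k=1$, Theorem 4.1 and Lemma 5.1 give

$$\beta X^2+\Gamma\le C\big[(X+h^\tau)(\varepsilon/L+h^\tau)+h^2|\ln h|+\varepsilon L\big]\quad\text{for }h^{1/2}\le L\le L_0. \tag{5.2}$$

**Theorem 5.2.** *Let $d\in\{2,3\}$, let $\mathcal T_h$ be as in Section 2.2, and assume (2.4). Then*

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|+|\!|\!|\bar y-\bar y_h|\!|\!|\le\begin{cases}C\big(\varepsilon^{2/3}+h|\ln h|^{1/2}+h^\tau\big)&\text{if }k=1,\\ Ch^\tau&\text{if }k\ge2.\end{cases}$$

*Proof.* By (3.7) and (4.1), it is enough to bound $X$. For $k=1$, take $L=\max(\varepsilon^{1/3},h^{1/2})$ in (5.2). Then $\varepsilon/L\le\varepsilon^{2/3}$ and $\varepsilon L\le\varepsilon^{4/3}+h^2$, and Young's inequality gives the result. For $k\ge2$, Theorem 4.1 and Lemma 5.1 give $X^2\le C(X+h^\tau)h^\tau$. $\square$

**Remark 5.3.** For $\theta=1$, Theorem 5.2 extends (1.2) to Lipschitz polyhedra with quasi-uniform meshes, and it removes the logarithm for $k\ge2$. If $\mathscr A=\emptyset$, we may take $y_h=R_h\bar y$ in Theorem 4.1, and the error is $O(h^\tau)$ for every $k$ and $\theta$.

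## 6 A Lower Bound

In this section $\Omega$ is a square with sides parallel to the axes and $k=1$. In particular, $\tau=1$.

### 6.1 The Data and the Triangulations

We assume that there are an open disc $D\subset\mathscr A$ with center $x_0$ and a number $m_0>0$ such that

$$|\mu|\ge m_0\,dx\ \text{ on }D,\qquad\Delta\psi(x_0)\ne0. \tag{6.1}$$

**Remark 6.1.** The example in [5, Section 6.1] satisfies (6.1), since there $\Delta\psi=4$ and $d\mu=-2\,dx$ in the open unit disc.

There are also examples in which everything is smooth. Take $\bar y\in C_c^\infty(\Omega)$ with $\Delta\bar y(x_0)\neq0$, and a disc $D'\Subset\Omega$ centered at $x_0$. Let $\psi-\bar y$ be smooth and nonnegative with zero set $\overline{D'}$. Let $0\le\nu\in C_c^\infty(D')$ with $\nu(x_0)>0$, and put $y_d=\bar y+\beta\Delta^2\bar y+\nu$. Then (2.1) and (6.1) hold with $d\mu=-\nu\,dx$.

Besides $|\theta|\le1$ and $\sigma\ge\sigma_0$, we assume that, for a fixed $c_1>0$,

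$$\sigma\ge\tfrac32(1+\theta)^2,\qquad|\sigma^2+3\theta|\ge c_1\sigma^2. \tag{6.2}$$

This covers every $\theta$ if $\sigma\ge6$, and $\sigma=6$ is the value used in [5] for $k=1$. It also covers $\theta=-1$ with any fixed positive $\sigma\ne\sqrt3$.

Divide $\Omega$ into squares $S$ with side $h$ and centers $x_S$. Let $\mathbf e_2=(0,1)$ and $\delta,\ell>0$. Let $\varsigma_S\in\{-1,1\}$ be the sign of $\sin(x_S\cdot\mathbf e_2/\ell)$, chosen arbitrarily at a zero. The triangulation $\mathcal T_h(\delta,\ell)$ is obtained by joining the four corners of each $S$ to the point

$$x_S+\varsigma_S\,\delta h\,\mathbf e_2.$$

For $\delta=0$ this is the criss-cross mesh. On that mesh the Cauchy–Schwarz inequality gives $b_h(v,v)^2\le5\|\nabla_hv\|^2j_h(v,v)$ for $v\in Y_h$. Indeed, each triangle has area $h^2/4$, and it contributes at most $(h^2+h^2/4)|\nabla v|^2$ to $\sum_e|e|\,\|\{\!\{\nabla v\}\!\}\cdot n\|_{L_2(e)}^2$. For small $\delta$, the same inequality holds with $11/2$ in place of $5$. By (6.2),

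$$a_h(v,v)\ge\big(1-\sqrt{11/12}\big)\big(\|\nabla_hv\|^2+\sigma j_h(v,v)\big). \tag{6.3}$$

Thus (2.4) holds, and all earlier estimates are uniform in $\ell$.

### 6.2 The Mean Jump

We use a periodic corrector, as in homogenization (cf. [2]). Triangulate the torus $\mathbb R^2/\mathbb Z^2$ by joining the corners of the unit square to $(\frac12,\frac12+\delta)$, where $|\delta|$ is small. Let $Y_\#$, $a_\#$ and $I_\#$ be the analogs of $Y_h$, $a_h$ and $I_h$.

For a symmetric matrix $H$, let $q_H(x)=\frac12x\cdot Hx$. The interpolation error $\rho_H=q_H-I_\#q_H$ is continuous and periodic. Estimate (6.3) and the proof of Lemma 3.1 remain valid on the torus. Hence there is $w_{H,\delta}\in Y_\#$, unique up to a constant, such that

$$a_\#(w_{H,\delta},z)=a_\#(\rho_H,z)\quad\text{for all }z\in Y_\#, \tag{6.4}$$

and $|\!|\!|w_{H,\delta}|\!|\!|\le C|H|$. Summing over the six edges of the torus, we define

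$$\mathcal J(H,\delta)=\sigma\sum_e\int_e[\![w_{H,\delta}]\!]\cdot\mathbf e_2\,ds.$$

This quantity is linear in $H$. Reflection through the center of the square shows that it is odd in $\delta$. In Appendix A we prove, for the identity matrix $\mathrm{Id}$ and uniformly in $\theta$ and $\sigma$, that

$$\mathcal J(\mathrm{Id},\delta)=\frac{\sigma(\sigma^2+3\theta)}{3\big[\sigma^3+(3-2\theta)\sigma^2-9\theta\sigma+3\theta^2\big]}\,\delta+O(\delta^2). \tag{6.5}$$

The denominator is nonzero and is $O(\sigma^3)$. By (6.2), there is therefore $\delta_0>0$ such that $|\mathcal J(\mathrm{Id},\delta)|\ge c\delta$ for $0<\delta\le\delta_0$. We fix such a $\delta$, and constants may now depend on it.

Let $H=D^2\psi(x_0)$, and let $H'$ be the same Hessian in coordinates rotated by a right angle. Then $H+H'=\Delta\psi(x_0)\,\mathrm{Id}$. After rotating the coordinates if necessary, we therefore have

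$$|\mathcal J(H,\delta)|\ge c. \tag{6.6}$$

**Lemma 6.2.** *Assume (6.1), (6.2) and (6.6). There is $\ell_0>0$ with the following property. If $h^{1/2}\le\ell\le\ell_0$ and $\mathcal T_h=\mathcal T_h(\delta,\ell)$, then some $\Phi\in C_c^\infty(D)$ satisfies*

$$|\Phi|\le C\ell^2,\qquad|D^2\Phi|\le C,\qquad|(\xi,\Delta\Phi)|\ge c\,\varepsilon\ell-Ch^2.$$

*Proof.* Write $\mathcal J=\mathcal J(H,\delta)$. Assign to each square $S$ its four inner edges, its bottom side and its left side. Let $J_S$ be the sum of $\sigma\int_e[\![\xi]\!]\cdot\mathbf e_2\,ds$ over these six edges.

Let $\gamma>0$ and $n\ge1$. Since $\psi\in C^2(\bar\Omega)$, there is a disc $D_0\subset D$ centered at $x_0$ on which $|D^2\psi-H|\le\gamma$. We call $S$ *regular* if $B_{3nh}(x_S)\subset D_0$ and all squares that meet this ball carry the sign $\varsigma_S$.

Near a regular square, define

$$q_h=I_hq_H+h^2w_{H,\varsigma_S\delta}\big((\cdot-x_*)/h\big),$$

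where $x_*$ is a corner of $\Omega$. By (6.4) and scaling, $a_h(q_H-q_h,w)=0$ for all $w\in Y_h$ supported in $B_{nh}(x_S)$.

We apply Lemma 3.3 with $y=\bar y-q_H$, $y_h=R_h\bar y-q_h$ and $R=nh$. Since $\bar y=\psi$ on $D$, we have $F\le C\gamma h$. By (3.13) and the bound on the corrector, $N(nh)\le Ch$. Hence $N(h)\le Ch(n^{-1/2}+\gamma)$. This bounds $\sigma|[\![R_h\bar y-q_h]\!]|$ by $Ch^2(n^{-1/2}+\gamma)$ on the edges of $S$, so

$$|J_S-\varsigma_Sh^3\mathcal J|\le Ch^3(n^{-1/2}+\gamma),$$

with $C$ independent of $n$ and $\gamma$. In view of (6.6), we can fix $n$ and $\gamma$ so that

$$|J_S-\varsigma_Sh^3\mathcal J|\le\tfrac12h^3|\mathcal J|\quad\text{for every regular }S. \tag{6.7}$$

Fix a nonnegative $\phi\in C_c^\infty(D_0)$ with integral one, and let

$$\Phi(x)=-\ell^2\phi(x)\cos(x_2/\ell),\qquad g_S=\phi(x_S)\sin(x_S\cdot\mathbf e_2/\ell).$$

The bounds on $\Phi$ and $D^2\Phi$ are immediate. Since $h\le\ell^2$, we have $\nabla\Phi=\ell g_S\mathbf e_2+O(\ell^2)$ on $S$. By (3.14),

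$$\sigma b_h(\Phi,\xi)=\ell\sum_Sg_SJ_S+O(h\ell^2).$$

If $g_S\neq0$ and $S$ is not regular, then $x_S$ is within $(3n+1)h$ of a zero of $\sin(x_2/\ell)$. For these squares, $|g_S|\le Ch/\ell\le C\ell$ and $|J_S|\le Ch^3$. Since $\varsigma_Sg_S=|g_S|$, it follows from (6.7) that

$$\sigma|b_h(\Phi,\xi)|\ge\tfrac12|\mathcal J|\,h\ell\sum_Sh^2|g_S|-Ch\ell^2.$$

The sum differs from $\int_\Omega\phi\,|\sin(x_2/\ell)|\,dx$ by $O(h/\ell)$, and this integral tends to $2/\pi$ as $\ell\to0$. For small $\ell_0$ we conclude that $\sigma|b_h(\Phi,\xi)|\ge ch\ell$. The lemma now follows from (1.3) and (3.15). $\square$

**Remark 6.3.** With $\ell$, $\sigma$ and $\theta\ne1$ fixed, Lemma 6.2 gives $\|\xi\|_{L_2(D)}\ge ch$. This is the type of suboptimal convergence observed numerically in [15]. In particular, the interior maximum norm bound [5, (3.40)] fails for these methods.

### 6.3 The Error of the Control

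**Theorem 6.4.** *Let $\Omega$ be a square and $k=1$. Assume (6.1) and (6.2), with $|\theta|\le1$ and $\sigma\ge\sigma_0$, and let $0<\delta\le\delta_0$. There are positive constants $c$, $C$, $\Lambda$ and $h_0$, independent of $h$, $\theta$ and $\sigma$, with the following property. If*

$$h\le h_0\quad\text{and}\quad\varepsilon^{2/3}\ge\Lambda h|\ln h|^{1/2},$$

*then on $\mathcal T_h(\delta,\varepsilon^{1/3})$, or on the same triangulation built in coordinates rotated by a right angle,*

$$c\,\varepsilon^{2/3}\le\|\bar u-\bar u_h\|\le C\varepsilon^{2/3}.$$

*Proof.* The upper bound follows from Theorem 5.2. For the lower bound, choose the coordinates so that (6.6) holds. Let $\ell=\varepsilon^{1/3}$, and take $\Phi$ from Lemma 6.2.

Put $v=R_h\bar y-\bar y_h$, so that $\|\Delta_hv\|=X$. Since $k=1$, we have $P_h=\mathfrak C_h$. On $D$, where $\bar y=\psi$,

$$\xi=(R_h\bar y-P_hR_h\bar y)+(I_h\psi-\psi)+(P_hv-E_hv)+E_hv-(I_h\psi-P_h\bar y_h).$$

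We test the five terms with the bounded function $\Delta\Phi$.

- The first two contribute $O(h^2)$, by (3.4), (3.6) and the regularity of $\psi$.
- The third contributes at most $ChX\le C\ell^2X$, by (3.8).
- The fourth gives $|(E_hv,\Delta\Phi)|=|(\Delta_hv,\Phi)|\le C\ell^2X$.
- The fifth contributes at most $C\Gamma/m_0$, by (6.1) and because $I_h\psi-P_h\bar y_h\ge0$ on $\mathscr A$.

Since $\varepsilon\ell=\ell^4$, Lemma 6.2 yields

$$\ell^4\le C(h^2+\ell^2X+\Gamma).$$

We bound $\Gamma$ by (5.2) with $L=\lambda\ell$, where $0<\lambda\le1$. This choice of $L$ is admissible if $\Lambda\ge\lambda^{-2}$. Using $h\le\ell^2$, we obtain

$$\ell^4\le C_*\big[\lambda^{-1}\ell^2(X+h)+h^2|\ln h|+\lambda\ell^4\big],$$

where $C_*\ge1$ does not depend on $\lambda$ or $\Lambda$.

Take $\lambda=1/(2C_*)$, so that the last term can be absorbed. By hypothesis, $h\le\ell^2/\Lambda$ and $h^2|\ln h|\le\ell^4/\Lambda^2$. For large $\Lambda$ the terms that contain $h$ can be absorbed as well, which leaves $X\ge c\ell^2$. The lower bound follows from (4.1). $\square$

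**Corollary 6.5.** *Let $\Omega$ be a square and $k=1$, and assume (6.1). Fix $\theta\in[-1,1)$ and $\sigma_*\ge6$, and let $\sigma=\sigma_*h^{-s}$.*

(i) *If $0\le s<\frac12$, then $\|\bar u-\bar u_h\|\le Ch^{2(1+s)/3}$ on every quasi-uniform family that satisfies (2.4), and $\|\bar u-\bar u_h\|\ge ch^{2(1+s)/3}$ on one such family.*

(ii) *If $s\ge\frac12$, then $\|\bar u-\bar u_h\|\le Ch|\ln h|^{1/2}$ on every such family.*

*Proof.* Here $\varepsilon$ is a constant multiple of $h^{1+s}$. Apply Theorems 5.2 and 6.4. $\square$

## 7 Concluding Remarks

Under an active state constraint, the lack of adjoint consistency can lower the order of the piecewise linear control from one to $2/3$. Smoothness of the data or of the solution does not prevent this. Symmetry, a penalty of size $h^{-1/2}$, and quadratic elements are each enough to remove the loss.

The lower bound uses meshes designed for the purpose. It makes no claim about uniformly refined meshes, or about the adjoint consistent methods in [1]. We have not proved it for $d=3$, nor on the curve $\sigma^2+3\theta=0$, where the leading term of (6.5) vanishes.

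The lower bound also concerns only the control. For fixed $\theta\neq1$ and $\sigma$, we do not know whether the piecewise linear state always converges in the energy norm with an order above $2/3$ when $\tau=1$.

## A The Cell Problem

We prove (6.5). Identify the members of $Y_\#$ with their twelve nodal values. In these coordinates, the penalty form and the functional

$$J(w)=\sum_e\int_e[\![w]\!]\cdot\mathbf e_2\,ds$$

do not depend on $\delta$. The rest of $a_\#$ and the right-hand side of (6.4) are smooth in $\delta$ and independent of $\sigma$.

Differentiate (6.4) twice and apply Lemma 3.1 on the torus. This shows that the first two $\delta$-derivatives of $w_{\mathrm{Id},\delta}$ are bounded in $|\!|\!|\cdot|\!|\!|$, uniformly in $\theta$ and $\sigma$. Since $\sigma|J(w)|\le C|\!|\!|w|\!|\!|$ and $\mathcal J(\mathrm{Id},0)=0$, we have uniformly

$$\mathcal J(\mathrm{Id},\delta)=\sigma J(w')\,\delta+O(\delta^2), \tag{A.1}$$

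where $w'$ is the derivative at $\delta=0$.

**Symmetry reduction.** For $\delta=0$, the problem is invariant under the symmetries of the square. Up to a constant, $w_{\mathrm{Id},0}$ is therefore a multiple of the continuous hat function $\varphi_0$ of the inner vertex.

The two reflections $x_i\mapsto1-x_i$ split $Y_\#$ into four parity classes, which $a_\#$ does not couple when $\delta=0$. The functional $J$ vanishes on all of them except the class $Z$ of functions that are even in $x_1-\frac12$ and odd in $x_2-\frac12$. A member of $Z$ has the following nodal values.

| Triangle | Corners of the square | Inner vertex |
|---|---|---|
| bottom | $z_1$ at both | $z_2$ |
| top | $-z_1$ at both | $-z_2$ |
| left, right | $z_3$ below, $-z_3$ above | $0$ |

On $Z$ we use the coordinates

$$J=z_2-z_1-z_3,\qquad B=2z_1,\qquad A=z_1-z_2-z_3.$$

**The bilinear form at $\delta=0$.** The gradient is $(J-A)\mathbf e_2$ on the bottom and top triangles, and $(J+A)\mathbf e_2$ on the other two. The vertical edge carries no jump. The integral of $[\![z]\!]\cdot\mathbf e_2$ is $-B$ over the horizontal edge and $J+B$ over the four inner edges together. In particular, the coordinate $J$ agrees with the functional $J$.

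On each inner edge, the scalar jump has the endpoint values $\frac12(J+B\pm A)$, up to a common sign. Let $w\in Z$ have coordinates $(J,B,A)$, and let $z\in Z$ have coordinates $(\tilde J,\tilde B,\tilde A)$. The volume term of $a_\#(w,z)$ is then $J\tilde J+A\tilde A$, and

$$b_\#(w,z)=J\tilde J+A\tilde B,\qquad j_\#(w,z)=B\tilde B+(J+B)(\tilde J+\tilde B)+\tfrac13A\tilde A.$$

Hence

$$a_\#(w,z)=-\theta J\tilde J+A\tilde A-A\tilde B-\theta B\tilde A+\sigma j_\#(w,z). \tag{A.2}$$

**The right-hand side.** Now let $\delta$ vary, and let $z$ have the nodal values in the table. For a continuous, periodic and piecewise smooth $\rho$,

$$a_\#(\rho,z)=-\sum_T\int_T(\Delta\rho)z\,dx+\sum_e\int_e(\nabla\rho_+-\nabla\rho_-)\cdot n_+\,\tfrac12(z_++z_-)\,ds.$$

On the unit square, $\rho_{\mathrm{Id}}$ is the sum of $\rho_0=\frac12(x_1^2-x_1+x_2^2-x_2)$ and a bounded multiple of $\varphi_0$. For $\rho_0$ and $\varphi_0$, the jump of the normal derivative is constant on each edge. The horizontal and vertical edges contribute nothing, because $z_++z_-$ has mean zero on them.

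The bottom and top triangles have areas $\frac14\pm\frac\delta2$, and $z$ has mean zero on the other two. Therefore

$$a_\#(\rho_0,z)=-2\int z\,dx=-\tfrac23\delta(2z_1+z_2)=-\delta\big(\tilde B+\tfrac13\tilde J-\tfrac13\tilde A\big). \tag{A.3}$$

Let $g(t)=2t+1/(2t)$. For $\varphi_0$, the jump of the normal derivative times the edge length is $g(\frac12+\delta)$ on the two lower inner edges and $g(\frac12-\delta)$ on the two upper ones. The means of $z_++z_-$ on the lower and upper edges are opposite, and $g'(\frac12)=0$. Thus

$$a_\#(\varphi_0,z)=O(\delta^2). \tag{A.4}$$

**The solution.** We differentiate (6.4) at $\delta=0$ and use (A.2)–(A.4). The coordinates of the $Z$-component of $w'$ then satisfy

$$\begin{pmatrix}\sigma-\theta&\sigma&0\\ \sigma&2\sigma&-1\\0&-3\theta&3+\sigma\end{pmatrix}\begin{pmatrix}J\\B\\A\end{pmatrix}=\begin{pmatrix}-\frac13\\-1\\1\end{pmatrix}.$$

The determinant is $\sigma^3+(3-2\theta)\sigma^2-9\theta\sigma+3\theta^2$, and it is nonzero by coercivity. By Cramer's rule, $J(w')$ equals $\frac13(\sigma^2+3\theta)$ divided by this determinant. Together with (A.1), this proves (6.5). $\square$
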